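# PER-FEATURE LEARNING RATES BREAK THE PERCEPTRON THEOREM: DIAGONAL HERDING AND ADAGRAD ON SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Second-order online learners are usually analyzed with a full covariance matrix and run with a diagonal one. We show that this substitution can destroy convergence on separable data. Each of the three phoneme learners of Crammer and Lee has a separable corpus on which it transcribes every utterance wrongly forever, despite shuffling and averaging. Under adversarial ordering in dimension $D\ge3$, their cumulative squared hinge loss has worst-case growth exponent exactly $D/2$. The failure extends to per-feature rates that decay as any power of the accumulated squared gradients. In particular, unprojected AdaGrad can err on every round even when the normalized margin is arbitrarily close to one.

## 1. INTRODUCTION

Online training of linear models rests on the Perceptron theorem: on bounded data that are separable with a margin, the learner makes finitely many mistakes [2, 3]. The second-order Perceptron keeps this property [4]. Confidence-weighted learning and Gaussian herding [5, 6, 7] also use second-order information, in the form of a covariance matrix over weight vectors.

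Crammer and Lee [1] brought herding to phoneme recognition. A full matrix is too large there, so their updates DIAG, APPROX and MATCH keep one variance per feature. They state a loss bound for MATCH and leave guarantees for the other variants open. The identities behind their bound, however, hold for the full matrix. Whether the diagonal algorithms learn separable data is a separate question. It also arises for diagonal AdaGrad [8, 9] without projection, whose usual bound involves the size of the iterates.

Mistake bounds are known for *dual* diagonal methods, which rescale the sum of all past updates [8, 10]. The algorithms above rescale only the current update. Among negative results, the closest is that of Orabona and Pál [11], who show that unprojected AdaGrad can have superlinear regret. Their losses are linear, and their example also defeats gradient descent with a scalar rate. The counterexample for Adam [12] relies on rates that increase. In the separable example of [13], AdaGrad fits the training set but generalizes badly. That ignoring correlations makes a filter overconfident is well known [14].

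We answer the question negatively in three ways.

- With full matrices, APPROX and MATCH make finitely many mistakes. With diagonal matrices, all three updates can err on every round in dimension three, and we determine how fast their loss can grow (Proposition 2 and Theorem 3).
- Per-feature rates that decay with any power $p\in(0,1]$ lose the Perceptron theorem, starting at dimension $\Theta(1/p)$. AdaGrad is the case $p=1/2$ (Theorem 4 and Corollary 5).
- The three phoneme learners can fail without any adversarial ordering, on a fixed corpus that is shuffled or sampled at random (Theorem 6).

The examples share one mechanism. Two features whose contributions cancel can be shown many times, which lowers their rates without correcting their weights. These rigid weights then push an enlarged error into a feature whose rate is still high. Only ratios of rates matter, so finitely many features can be reused forever.

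## 2. METHODS

### 2.1. Problem Setting

An utterance has one correct transcription and finitely many *rivals*. Each rival has a loss $\ell\ge1$ and a vector $\delta\in\mathbb R^D$, equal to the features of the correct transcription minus those of the rival.

The data are *bounded* if $\|\delta\|\le R$ and $\ell\le\ell_{\max}$. They are *separable* if some $u$ satisfies $u\cdot\delta\ge\ell$ for every rival. For a finite corpus it suffices that $u\cdot\delta>0$, since $u$ can be scaled. Binary classification is the case of one rival, with $\ell=1$ and $\delta$ equal to the label times the input.

### 2.2. Model

A weight vector $w$ outputs the transcription with the smallest $w\cdot\delta$, where the correct one has $\delta=0$. Ties are broken lexicographically. In our examples the correct transcription ties for best only in the first round, where it loses.

On a mistake, let $(\delta,\ell)$ belong to the predicted rival. Given a covariance $\Sigma$ and a parameter $C>0$, put
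$$s=w\cdot\delta\le0,\qquad L=\ell-s,\qquad x=C\,\delta^\top\Sigma\delta .$$
Thus $L$ is the hinge loss of [1]. On other rounds $L=0$ and nothing is updated.

### 2.3. Learning

The algorithms of [1] start from $w_1=0$ and $\Sigma=I$, and keep $\Sigma=\mathrm{diag}(\sigma_r)$. On a mistake they set
$$w\leftarrow w+CaL\,\Sigma\delta \tag{1}$$
and then update the variances:

| Method | $a$ | New $\sigma_r$ | $\kappa$ |
|---|---|---|---|
| DIAG | $1/(1+x)$ | $\sigma_r/(1+C\sigma_r\delta_r^2)^2$ | $1/2$ |
| APPROX | $1/(1+x)$ | $\sigma_r-C\sigma_r^2\delta_r^2(2+x)/(1+x)^2$ | $1/2$ |
| MATCH | $(2+x)/(1+x)^2$ | as for APPROX | $1$ |

The constant $\kappa$ is used in the analysis. We write $P_r=1/\sigma_r$ for the precisions, and primes for updated values.

**Full matrices:** The full versions of APPROX and MATCH use (1) together with $\Sigma^{-1}\leftarrow\Sigma^{-1}+C(2+x)\delta\delta^\top$.

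**General rates:** Let $\eta$ be a positive nonincreasing function. For binary classification we also study the rule that starts from $w=h=0$ and, when $w\cdot\delta\le0$, sets
$$h_r\leftarrow h_r+\delta_r^2,\qquad w_r\leftarrow w_r+\eta(h_r)\,\delta_r. \tag{2}$$
A constant $\eta$ gives the Perceptron. On a run consisting only of mistakes, $\eta(h)=\eta_0/\sqrt{h_0+h}$ gives exactly AdaGrad with the hinge loss.

## 3. ANALYSIS

Throughout, $c$ denotes a positive constant that may change between uses. No constant depends on the number of rounds $m$. The first lemma lets us treat the three diagonal updates together.

**Lemma 1** *For DIAG, APPROX and MATCH, every update satisfies*
$$P_r'=P_r+2C\theta_r\delta_r^2,\qquad (1+x)^{-2}\le\theta_r\le1+x,\qquad (1+x)^{-2}\le\frac a{2\kappa}\le1 .$$
*Two coordinates with equal precision and equal $|\delta_r|$ keep equal precision. For positive diagonal $\Lambda$, a run on vectors $\Lambda\delta$ from $\Sigma=I$ has the same scores as a run on $\delta$ from $\Sigma=\Lambda^2$.*

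**Proof:** Put $x_r=C\sigma_r\delta_r^2\in[0,x]$. For DIAG, $\theta_r=1+x_r/2$. For the other two,
$$\theta_r=\frac{1+x/2}{(1+x)^2-x_r(2+x)},$$
and the denominator lies in $[1,(1+x)^2]$. The bounds and the second claim follow. The two runs in the last claim correspond under $w\mapsto\Lambda w$ and $\Sigma\mapsto\Lambda\Sigma\Lambda$. ∎

### 3.1. Full and Diagonal Covariances

We first check that the full algorithms converge, adapting the argument of [4, 6].

**Proposition 2** *With full matrices, APPROX and MATCH make finitely many mistakes on any bounded separable sequence.*

**Proof:** Count only mistakes, and put $P=\Sigma^{-1}$ and $k=C(2+x)$. Direct substitution gives these increments:

| | Increment of $Pw$ | Increment of $w^\top Pw$ |
|---|---|---|
| APPROX | $C((1+x)\ell+s)\,\delta$ | $2C\ell s+Cx\ell^2$ |
| MATCH | $k\ell\,\delta$ | $k\,(2\ell s-s^2+x(2+x)\ell^2)/(1+x)^2$ |

In both cases the second increment is at most $-c|s|+O(x)$. Each update multiplies $\det P$ by $(1+x)^2$, while $x\le CR^2$ and $\|P\|=O(m)$. Hence $\sum x=O(\log m)$, and so $w^\top Pw+\sum|s|=O(\log m)$.

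The first increment now gives $u^\top Pw\ge cm-O(\log m)$. Cauchy–Schwarz gives $u^\top Pw=O(\sqrt{m\log m})$. Thus $m$ is bounded. ∎

For diagonal matrices, the square root of the determinant takes the place of its logarithm.

**Theorem 3** *Fix DIAG, APPROX or MATCH, a parameter $C>0$, and $D\ge3$.*

*(a) On every bounded sequence,*
$$\sum_{n\le m}L_n^2=O\Big(m+\sqrt{\det\Sigma_{m+1}^{-1}}\Big)=O(m^{D/2}).$$

*(b) For every $\nu>0$ there is a sequence drawn from $D+1$ separable utterances on which every round is a mistake and $\sum_{n\le m}L_n^2=\Omega(m^{D/2-\nu})$.*

It follows that Theorem 2 of [1] does not extend to diagonal MATCH. On this sequence it would bound a loss of at least $m$ by $O(\sqrt{m\log m})$.

**Proof of (a):** Put $z_r=w_r/\sqrt{C\sigma_r}$ and $v_r=\sqrt{C\sigma_r}\,\delta_r$. Then $s=v\cdot z$ and $x=\|v\|^2\le CR^2$. Let $B_+$ and $B_-$ be the sums of the positive and negative parts of the numbers $v_rz_r$. We have
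$$\sum_rv_r^2z_r^2-s^2\le2B_+B_-\le\tfrac12(B_++B_-)^2\le\tfrac12x\|z\|^2. \tag{3}$$

By Lemma 1, $\|z'\|^2=\sum_r(1+2\theta_rv_r^2)(z_r+aLv_r)^2$. Expand this using $Ls\le-s^2$, $a\ge1-2x$ and $L\le\ell_{\max}+\sqrt x\|z\|$, and then apply (3):
$$\begin{aligned}\|z'\|^2&\le\|z\|^2+2\sum_rv_r^2z_r^2-2s^2+O(x+x^2\|z\|^2)\\&\le(1+x+O(x^2))\|z\|^2+O(x).\end{aligned}$$

Let $Q=\sqrt{\det\Sigma^{-1}}$. Lemma 1 gives both $Q'/Q=1+x+O(x^2)$ and $Q'/Q\ge1+cx$. Therefore
$$\frac{\|z'\|^2}{Q'}\le(1+O(x^2))\frac{\|z\|^2}{Q}+O\Big(\frac1Q-\frac1{Q'}\Big).$$
The sum of $x^2$ over all rounds is bounded, because $x^2\le D\sum_rv_r^4$ and $v_r^4\le CR^2\sigma_rv_r^2=O(\sigma_r-\sigma_r')$. Hence $\|z\|^2=O(Q)$, and $s^2\le x\|z\|^2=O(Q'-Q)$. Summing, and using $P_r=O(m)$, proves (a).

**Proof of (b):** Let $K$ be a large integer, and put
$$B=2^{48},\qquad A=\big(K^{D-2}/(10B)\big)^{1/4}\ge4 .$$
Choose $\varepsilon>0$ so that $C\varepsilon^2(A^2+1)\le0.01$ and $H=1/(2C\varepsilon^2)$ is an integer. Put $N_k=HK^{k+D}$.

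Each utterance has one rival. The first has $\delta=\varepsilon(-1,-1,1,0,\dots,0)$ and a large loss $\ell_0$. Then, for $k=1,2,\dots$, stage $k$ presents
$$\delta=\varepsilon(Ae_k-e_{k+1}),\qquad \ell=1$$
for $N_k$ rounds, with coordinates taken modulo $D$. The vector $(1,1,3,1,\dots,1)$ has positive inner product with every $\delta$. We analyze the run in which every round triggers an update, and then check that every round is a mistake.

Put $h_r=HP_r$ and $y_r=1/(A-1)-\varepsilon w_r$. In stage $k$, write $\alpha=h_k/A^2$ and $\beta=h_{k+1}$. Then $L=Ay_k-y_{k+1}$ and $1/\alpha+1/\beta=2x\le0.02$. By Lemma 1, each round increases $\alpha$ and $\beta$ by amounts in $[1/2,2]$, and
$$Ay_k'=Ay_k-\lambda L/\alpha,\qquad y_{k+1}'=y_{k+1}+\lambda L/\beta, \tag{4}$$
where $\lambda=a/2\in[1/4,1]$. Thus $L'=(1-\lambda/\alpha-\lambda/\beta)L$. Multiplying these factors gives
$$\Big(\frac{\alpha\beta}{\alpha_0\beta_0}\Big)^{-8}\le\frac L{L_0}\le\Big(\frac\beta{\beta_0}\Big)^{-1/8}, \tag{5}$$
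where the subscript $0$ marks the start of the stage.

Let $Y_k$ be the value of $y_k$ at the start of stage $k$. We claim that $Y_k=\max_r|y_r|$ at that time, that $Y_2\ge Y_1$, and that $Y_{k+1}\ge AY_k/2$ for $k\ge2$. The first property implies $Y_k\le L_0\le2AY_k$.

After the first utterance, $y_1=y_2=\max_r|y_r|$. During stage 1, $y_2$ increases, while $y_1$ decreases and stays positive because $L>0$. This starts the induction.

For $k\ge2$, coordinate $k$ was used throughout stage $k-1$, and coordinate $k+1$ has not been used in any stage after $k+1-D$. Hence
$$\alpha_0\ge\frac{N_{k-1}}{2A^2}=5BA^2N_{k+1-D}\ge B\beta_0 .$$
Consider the first time at which $\beta>\sqrt B\beta_0$. It occurs within the stage, since $N_k/2\ge B\beta_0$. Until then $\beta/\alpha\le B^{-1/2}$, so by (4), $Ay_k$ has lost at most $L_0/\sqrt B$. By (5), $L\le L_0/8$ at that time. Therefore
$$y_{k+1}\ge AY_k-L_0/4\ge AY_k/2 .$$
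For the rest of the stage $y_{k+1}$ increases, while $y_k$ decreases and stays positive. This proves the claim.

Each coordinate is used in at least one of any $D$ consecutive stages. So during stage $k$ every $h_r$ lies between $N_kK^{-2D}$ and $5A^2N_k$. By (5), $L\ge cY_k$ throughout the stage, with $c$ independent of $k$ and $\ell_0$. Choose $\ell_0$ so large that $cY_1>1$. Then $L>1$, that is $w\cdot\delta<0$, on every round after the first.

Finally, stage $k$ ends at time $\Theta(K^k)$ and contributes $\Omega((KA^2/4)^k)$ to the sum. Since $KA^2/4=K^{D/2}/(4\sqrt{10B})$, a large $K$ gives (b). ∎

### 3.2. General Per-Feature Rates

The next theorem shows that the failure does not depend on the formulas of herding.

**Theorem 4**

*(a) Suppose $J\ge3$ is an integer and $\eta(2^{J-1}h)\le\eta(h)/80$ for all large $h$. Then, in dimension $2J+1$, there is a sequence drawn from $2J+1$ separable examples on which rule (2) errs on every round. Moreover,*
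$$w_n\cdot\delta_n\le-c\,n\,\eta(n)\qquad(n\ge2).$$

*(b) If $\eta$ is bounded and $h\,\eta(h)^{D+2}\to\infty$, then (2) makes finitely many mistakes on every bounded separable sequence in dimension $D$.*

For $\eta(h)=(1+h)^{-p}$ with $0<p\le1$, the Perceptron theorem therefore holds when $D<1/p-2$ and fails when $D\ge2\lceil7/p\rceil+3$. More generally, a bounded regularly varying rate keeps the theorem in all dimensions if and only if its index is zero.

**Proof of (a):** Use one coordinate $*$ and $J$ pairs of coordinates $(j,\bar j)$, indexed modulo $J$. Put
$$f_j=e_j+e_{\bar j},\qquad d_j=e_j-e_{\bar j}.$$
The first example is $(2J+1)e_*-\sum_jf_j$. Then, for $k=0,1,\dots$, stage $k$ consists of $2^k$ examples
$$\delta=10\xi f_k\pm d_{k+1}-\xi f_{k+2}. \tag{6}$$
Here $\xi>0$ is a small constant, and the sign is chosen so that $\pm w\cdot d_{k+1}\le0$. The all-ones vector has positive inner product with every example. Again we analyze the run that always updates.

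Put $y_j=-w\cdot f_j/2$. After the first example, every $y_j$ equals $\rho=\eta(1)$. In stage $k$,
$$w\cdot\delta\le-2\xi(10y_k-y_{k+2}). \tag{7}$$
The two members of a pair always have the same accumulator, so the term $\pm d_{k+1}$ leaves $y_{k+1}$ unchanged. Stage $k$ raises $y_{k+2}$ by $\xi G_k$ and lowers $y_k$ by $10\xi F_k$, where $G_k$ and $F_k$ are the rates of these two pairs summed over the stage.

Assume $100\xi^2\le2^{-J-2}$. Before stage $k$, pair $k+2$ carried the $\pm$ term in stages $k+1-J,\ k+1-2J,\dots$. For $k\ge J+1$, its accumulator during stage $k$ is therefore at least $2^{k+1-J}$ and at most
$$1+\tfrac87\,2^{k+1-J}+100\xi^22^{k+1}\le2^{k+2-J}.$$
During stage $k+2$ it is at least $2^{k+1}$. Consequently
$$2^k\eta(2^{k+2-J})\le G_k\le2^k\eta(2^{k+1-J}),\qquad F_{k+2}\le2^{k+2}\eta(2^{k+1}).$$
By monotonicity and the hypothesis, there is a $k_0$, independent of $\xi$, such that
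$$G_{k+2}\le4G_k,\qquad 10F_{k+2}\le G_k/2\qquad(k\ge k_0). \tag{8}$$

Decrease $\xi$ so that stages $0,\dots,k_0+1$ move each $y_j$ by a total of at most $\rho/2$. Let $S_k$ be the sum of $G_i$ over $k_0\le i\le k-2$ with $i\equiv k-2\pmod J$. By (8), throughout stage $k$,
$$y_k\ge\rho/2+\xi S_k/2,\qquad y_{k+2}\le3\rho/2+4\xi S_k .$$
So (7) gives $w\cdot\delta\le-2\xi(3\rho+\xi S_k)<0$. If round $n$ lies in a stage $k\ge k_0+2$, then $S_k\ge G_{k-2}\ge n\eta(n)/8$. This proves (a).

**Proof of (b):** Set $\eta(0)=\sup\eta$ and $\Phi=\sum_rw_r^2/\eta(h_r)$. Since $w\cdot\delta\le0$ on a mistake,
$$\Phi'\le\Phi\prod_r\frac{\eta(h_r)}{\eta(h_r')}+\eta(0)R^2 .$$
Write $\bar\eta=\eta(mR^2)$. During the first $m$ mistakes, all weights are therefore at most $W=O(\sqrt m\,\bar\eta^{-D/2})$ in absolute value.

Now $\delta_r=(w_r'-w_r)/\eta(h_r')$, and $1/\eta(h_r')$ is nondecreasing in time. Summation by parts gives $|\sum_n\delta_{n,r}|\le2W/\bar\eta$. Hence
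$$m\le u\cdot\sum_n\delta_n=O\big(\sqrt m\,\bar\eta^{-(D+2)/2}\big),$$
which fails for large $m$. ∎

For AdaGrad, Theorem 4(a) applies in dimension 31, and the loss on round $n$ is $\Omega(\sqrt n)$. The same holds for the logistic loss. Indeed, by continuity some $\lambda_n\in[1,2]$ satisfies $\lambda_n=1+e^{\lambda_nw_n\cdot\delta_n}$, and the example $\lambda_n\delta_n$ then has logistic gradient exactly $-\delta_n$.

A large margin does not help.

**Corollary 5** *For every $\varepsilon\in(0,1)$ there is a finite set of examples, all within distance $\varepsilon$ of one unit vector, and a sequence from this set on which AdaGrad with $\eta(h)=\eta_0/\sqrt h$ errs on every round. The Perceptron errs only once on this sequence.*

**Proof:** Take the examples of Theorem 4(a), with norms at most $R$. Replace each $\delta$ by $(1,\lambda\delta,\dots,\lambda\delta)$, with $N$ copies and $\lambda=\varepsilon/(R\sqrt N)$. Scaling a coordinate does not change its AdaGrad updates, so each copy carries the original weights. The first weight is at most $2\eta_0\sqrt n$. The score on round $n\ge2$ is thus at most $(2\eta_0-cN\lambda)\sqrt n$, which is negative for large $N$. Any two of the new examples have positive inner product, so one Perceptron update classifies them all. ∎

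## 4. TRAINING ON A FIXED CORPUS

The sequences above contain very long runs of similar examples. The recognizers of [1] are instead trained in epochs, and their weights are averaged. These precautions do not restore convergence.

**Theorem 6** *Fix DIAG, APPROX or MATCH, a parameter $C>0$, and $q>0$. There is a separable corpus of 13 utterances, with $D=13$, two phonemes and first-order features, with the following property. For all $m\ge1$, both $w_{m+1}$ and the average of $w_2,\dots,w_{m+1}$ transcribe every utterance wrongly.*

*This holds surely if the corpus is presented in epochs, each in any order. It holds with probability at least $1-q$ if utterances are drawn independently and uniformly.*

The idea is that the decoder can replace the adversary. The weights select a rival, and that rival's loss sets the size of the step. We design a differential equation with an attracting cycle, and then a corpus whose average update follows it. The proof occupies the next five paragraphs.

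**Target dynamics:** The state is $X=(y,v)\in\mathbb R^6\times\mathbb R^6$, with coordinates indexed $0,\dots,5$. Here $y$ will be scaled weights, $v$ scaled precisions, and $\tau$ logarithmic time. Put $M=1000$ and $z_r=M(1-y_r/y_0)$. For $r=3,4,5$, define real numbers $\alpha_r,\beta_r$ by
$$\alpha_r+i\beta_r=e^{2\pi ir/3}(z_1+iz_2).$$
Define the real functions
$$g_0=-\tfrac12,\qquad g_1+ig_2=(i+1-z_1^2-z_2^2)(z_1+iz_2),\qquad \mu_0=\mu_1=\mu_2=1,$$
$$g_r=(2+\alpha_r)(2\alpha_r+2\beta_r-z_r),\qquad \mu_r=2+\alpha_r-\beta_r\qquad(r=3,4,5).$$
They depend only on the direction of $y$, and each $\mu_r$ depends only on the direction of $(y_0,y_1,y_2)$. Consider the system
$$v_r\dot y_r=g_r(y)-\mathbf 1[r=0]\,\frac{y_0}{2M},\qquad \dot v_r=\mu_r(y)-v_r. \tag{9}$$
Substitution shows that it has a periodic orbit $\Gamma$ given by
$$y_0=-M,\quad z_1+iz_2=e^{i\tau},\quad v_0=v_1=v_2=1,\quad z_r=2\beta_r,\quad v_r=2+\alpha_r\quad(r\ge3).$$

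This orbit attracts nearby solutions exponentially. To see this, list the deviations from it in the order
$$(v_r-1)_{r\le2},\quad y_0+M,\quad z_1^2+z_2^2-1,\quad(v_r-2-\alpha_r)_{r\ge3},\quad(z_r-2\beta_r)_{r\ge3}.$$
Together with the angle of $(z_1,z_2)$, they form coordinates near $\Gamma$. By (9), each deviation $E$ satisfies $\dot E=-\lambda E+O(\text{earlier deviations})$. For the five groups, $\lambda$ equals
$$1,\qquad \frac1{2Mv_0},\qquad 2(z_1^2+z_2^2),\qquad 1,\qquad \frac{2+\alpha_r}{v_r}.$$
These are bounded below by a positive constant near $\Gamma$, so exponential decay follows group by group.

On $\Gamma$ we have $g_3+g_4+g_5=3$, and hence $\sum_rg_r\ge3-\sqrt2-\frac12>1$. Also $|g_r|\le6$. For $j=0,\dots,5$ put
$$b_j=61e_j-10\cdot\mathbf 1,\qquad c_j=\Big(g_j+10\sum_rg_r\Big)\Big/61 .$$
Then $g=\sum_jc_jb_j$ and $\mathbf 1\cdot b_j=1$, and $c_j>0$ on $\Gamma$.

Fix a compact neighborhood $\mathcal N$ of $\Gamma$ on which all $c_j$, $\mu_r$ and $v_r$ are positive and
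$$|y_r+M|\le3\quad\text{for all }r. \tag{10}$$
Condition (10) implies $y\cdot b_j\le-M+303<0$.

**Corpus:** Use a coordinate $*$ and six pairs, with $f_r$ and $d_r$ as in Section 3.2. For $b\in\mathbb R^6$ write $[b]=\sum_rb_rf_r$. Fix a point $(y^\circ,v^\circ)\in\Gamma$. By the rescaling in Lemma 1, which preserves separability, we may start with precision $v_r^\circ$ on pair $r$ and precision 1 on $*$.

We choose a small $\nu>0$, and then $\varepsilon>0$ small in terms of $\nu$. Constants in $O_\nu(\cdot)$ may depend on $\nu$, and those in $O(\cdot)$ may not. Let $Z$ be a finite $\nu$-net of the projection of $\mathcal N$ to $y$. For $\zeta\in Z$ put $\hat\zeta=\zeta/\|\zeta\|$. For $r\ge3$ let $\zeta^{(r)}$ be the unit vector along $(\zeta_0,\zeta_1,\zeta_2,0,0,0)$, and for $r\le2$ let $\zeta^{(r)}=0$. Put $\gamma=(4\kappa M)^{-1/2}$ and $\tilde\mu_r=\mu_r-\gamma^2\mathbf 1[r=0]$.

The utterances are of three kinds.

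1. Six *drivers*, $j=0,\dots,5$. Driver $j$ has one rival for each $\zeta\in Z$, with
$$\delta=\varepsilon^2[b_j-\varepsilon\hat\zeta],\qquad \ell=\frac{c_j(\zeta)}{\kappa\varepsilon^2}+O_\nu(1).$$
2. Six *pumps*, $r=0,\dots,5$. Pump $r$ has two rivals for each $\zeta\in Z$, with $r+1$ taken modulo 6:
$$\delta=\pm\varepsilon\sqrt{\tilde\mu_r(\zeta)}\,d_r+\varepsilon^2[e_{r+1}-\varepsilon\zeta^{(r)}],\qquad \ell=O_\nu(1).$$
3. One *spring*, with a rival having $\delta=\varepsilon\gamma f_0$ and $\ell=1$.

The $O_\nu(1)$ terms are chosen to make the losses within each utterance distinct positive integers. Every utterance also has a *starting rival*, which wins the first tie:
$$\delta_*=\varepsilon^2\Big(\sum_rv_r^\circ y_r^\circ f_r+20Me_*\Big),\qquad \ell_*=\Big\lceil\frac1{2\kappa C\varepsilon^4}\Big\rceil .$$
The all-ones vector has positive inner product with every $\delta$. For $\delta_*$ this uses $\sum_rv_r^\circ=9$. So the corpus is separable.

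**One round:** Every $\delta$ has equal magnitudes on the two members of each pair, so they share a precision $P_r$. After the first round and $n$ further rounds, put
$$t_n=1+\frac{2C\varepsilon^2n}{13},\qquad \Delta_n=\frac{2C\varepsilon^2}{13\,t_n},\qquad y_r=\frac{\varepsilon^2}2\,w\cdot f_r,\qquad v_r=\frac{P_r}{t_n},$$
and let $X_n=(y,v)$. The first round uses the starting rival, so $X_0=(y^\circ,v^\circ)+O(\varepsilon^4)$ and $w_*>0$.

Suppose the state has stayed in $\mathcal N$ so far. Then $w\cdot\delta_*\ge1$, so the starting rival is not chosen again. Since $w\cdot\varepsilon^2[b]=2y\cdot b$, condition (10) gives every utterance a rival with $w\cdot\delta<0$. The round is therefore a mistake.

The difference $w\cdot d_r$ changes only on pump $r$. There the decoder chooses a sign with $\pm w\cdot d_r\le0$. The update moves the difference toward or across zero by $O_\nu(\varepsilon)(1+\varepsilon|w\cdot d_r|)$. By induction $|w\cdot d_r|=O_\nu(\varepsilon)$, so the $d_r$ term contributes only $O_\nu(\varepsilon^2)$ to the scores.

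A driver selects a $\zeta$ that maximizes $y\cdot\hat\zeta$. A pump selects one that maximizes $y\cdot\zeta^{(r)}$ up to $O_\nu(\varepsilon)$. Maximizing such an inner product means choosing the nearest direction. Hence $c_j(\zeta)=c_j(y)+O(\nu)$ for a driver, and $\mu_r(\zeta)=\mu_r(y)+O(\nu)$ for a pump.

Since $x=O(\varepsilon^2)$, Lemma 1 gives
$$y_r'-y_r=13\Delta_n\frac{\kappa L\,(\delta\cdot f_r)}{2v_r}(1+O(\varepsilon^2)),\qquad v_r'-v_r=\Delta_n\Big(\frac{13\delta_r^2}{\varepsilon^2}-v_r+O(\varepsilon^2)\Big).$$
Up to errors $O(\nu)$, the three kinds of utterance contribute as follows:

| Utterance | $(\kappa L\,\delta\cdot f_r/2)_r$ | $(\delta_r^2/\varepsilon^2)_r$ |
|---|---|---|
| driver $j$ | $c_j(y)\,b_j$ | $0$ |
| pump $j$ | $0$ | $\tilde\mu_j(y)\,e_j$ |
| spring | $-y_0e_0/(2M)$ | $\gamma^2e_0$ |

Thus, if utterance $j_n$ is presented,
$$X_{n+1}=X_n+\Delta_n\big(F_{j_n}(X_n)+O(\nu)\big). \tag{11}$$
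The 13 fields $F_j$ are smooth and independent of $\nu$ and $\varepsilon$. Their mean $F$ is the field of (9).

**All rounds:** We use the standard tracking argument of stochastic approximation [15]. By exponential attraction, there are $\rho>0$ and $S\ge1$ with the following property. Every solution of (9) that starts within $\rho$ of $\Gamma$ stays at distance at least $\rho$ from the complement of $\mathcal N$, and is within $\rho/2$ of $\Gamma$ from time $S$ on.

Divide the rounds into consecutive windows, each with $\sum\Delta_n\in[S,S+1]$. Since $t_{n+1}=(1+\Delta_n)t_n$, the steps in window $k\ge0$ are $O(\varepsilon^2e^{-k/2})$.

Suppose window $k$ starts within $\rho$ of $\Gamma$. Let $\bar X_n$ be the solution of (9) from that starting state, evaluated at the sum of the steps taken so far in the window. Consider the partial sums, within the window, of
$$\Delta_n\,(F_{j_n}-F)(\bar X_n). \tag{12}$$

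Under presentation in epochs, each complete epoch contributes $O(\Delta_n^2)$. All partial sums are then $O(\varepsilon^2)$, and so at most $\nu$.

Under independent sampling, the partial sums form a martingale with variance $O(\varepsilon^2e^{-k/2})$. By the maximal inequality, they exceed $\nu$ with probability $O(\varepsilon^2e^{-k/2}/\nu^2)$. For small $\varepsilon$, these probabilities sum over all windows to less than $q$.

When the partial sums of (12) are at most $\nu$, equation (11) and Gronwall's inequality give $\|X_n-\bar X_n\|=O(\nu)$, up to and including any first exit from $\mathcal N$. Choose $\nu$ so that this bound is below $\rho/2$. Then no exit occurs, and the next window again starts within $\rho$ of $\Gamma$.

By induction, (10) holds forever. It is a convex condition, so it also holds for the averaged weights. As shown above, (10) gives every utterance a rival that strictly beats the correct transcription.

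**Phoneme strings:** It remains to realize these rivals with first-order features. Use phonemes $\mathsf a<\mathsf b$, length $T=\ell_*$, and correct string $\mathsf b^T$. The frame error of a string of length $T$, and its edit distance from $\mathsf b^T$, both equal its number of $\mathsf a$'s.

Represent the rival of loss $\ell$ by $\mathsf a^\ell\mathsf b^{T-\ell}$. For $\ell<T$, attach its $\delta$ to the transition $\mathsf{ab}$ at position $\ell$. Attach $\delta_*$ to an $\mathsf a$ in the last frame. Attach $N\delta_*$, with $N$ large, to every other $\mathsf{ab}$ transition and to every $\mathsf{ba}$ transition. The features are the negatives of these vectors, and the acoustic input identifies the utterance and the position.

The first tie goes to $\mathsf a^T$, which is the starting rival. Any unlisted rival contains $k\ge1$ transitions carrying $N\delta_*$, and at most $k+1$ listed transitions. It has positive inner product with the all-ones vector, so the corpus remains separable. Along the run, $w\cdot\delta_*\ge1$ and the listed scores are bounded. For large $N$, an unlisted rival therefore has $w\cdot\delta>0$ and is never predicted. This proves Theorem 6. ∎

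These are worst-case results. The corpus of Theorem 6 depends on $C$ and uses widely varying losses, and the AdaGrad examples use an adversarial order. They do not explain the gap between DIAG and APPROX on TIMIT, and we have not settled whether the three updates converge when $D=2$. They do show that a general guarantee requires changing the algorithms or restricting the data. One available change is the dual form of [10], which shrinks a weight whenever its variance shrinks and costs the same per round.
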